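# A Sharp Neighborhood Threshold for Hessian LLE on Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hessian LLE reads the coordinates of a data set from the null space of a Hessian alignment matrix. For data on a curve, ordinary nearest neighborhoods make this null space far too large. The implementation of Donoho and Grimes deletes each point from its own neighborhood, and it has not been known when this repairs the defect. We give a necessary and sufficient condition for generic samples, in terms of the numbers of left and right neighbors of the points. For $N$ uniform random points with $k$ neighbors each, the null space becomes correct at $k=\log_2N+O(1)$, and the number of spurious null vectors in the critical range is asymptotically Poisson. If the center points are kept, the expected nullity is about $4N/9$.

*Keywords:* Hessian Eigenmaps, Null Space, Nearest Neighbors, Generic Rank, Sharp Threshold

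## 1. Introduction

Several methods of manifold learning collect linear relations from small neighborhoods into one matrix and take its null vectors as coordinates. In the Hessian LLE method of Donoho and Grimes [1], the relations say that a least squares estimate of the Hessian vanishes on each neighborhood. The constants and the $d$ isometric coordinates satisfy them. Recovery is well defined when there are no other independent solutions. Ye and Zhi [2] call such a collection of neighborhoods *full spanning*.

The case $d=1$ is delicate. Each of the $N$ neighborhoods supplies one equation, and $N-2$ of these must be independent. Ordinary nearest neighborhoods fail because many of them coincide. The implementation [3] omits the center of each neighborhood, which makes most of them different. Ye and Zhi leave open whether the result is full spanning. They give an eight-point counterexample and report numerical failure on 4000 random points. Their sufficient condition starts from a subcollection already known to be full spanning, which they obtain by adding smaller sets. Lin and Chen [4] also observe repeated neighborhoods and recommend omitting the center, without a rank analysis.

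More is known when a neighborhood forces a null vector to be affine on all of its points. This is the setting of the alignment theory in [5, 6], of affine rigidity [7], and of Whiteley's hypergraph matroids [8]. On a curve it includes Hessian LLE only for neighborhoods of three points. For larger ones, counting equations is not enough: four points lying in exactly the same neighborhoods support a null vector, however many neighborhoods there are.

We ask how many neighbors are needed for deletion of the center to work on a curve, and what obstructs it below that number. Let $\ell_i$ and $r_i$ count the neighbors to the left and to the right of the $i$-th point. We prove that, for a generic sample, the collection is full spanning **if and only if**

$$r_i+\ell_j\ge2\quad(i<j),\qquad \ell_i+\ell_{i+1}\ge1,\qquad r_i+r_{i+1}\ge1 .$$

In particular, one neighbor on each side of every interior point suffices. For uniform random samples with $k-\log_2N\to c\in[-\infty,\infty]$, we deduce that

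$$\mathbb P(\text{full spanning})\longrightarrow \exp(-2^{1-c}).$$

As in [2], the local coordinates are taken to be exact. The proof uses a principle familiar from rigidity theory: a generic rank can be certified at a degenerate configuration. Our task is to construct such configurations, which we do by collapsing successive layers of points at separated scales.

Section 2 writes the null space as the solution set of equations with polynomial coefficients. Section 3 proves the characterization, and Section 4 treats random samples. Section 5 revisits the examples of [2], and Section 6 concludes.

**Notation.** Intervals of indices such as $[a,b]$ and $(a,b]$ consist of integers. The vector of all ones is $e$, and $\bar f_T$ is the mean of $f$ over $T$. Given positions $x_j$, a vector $f$ is *affine on $T$* if $f_j=\theta x_j+\eta$ for $j\in T$. A statement holds for *generic* $x$ if it holds outside the zero set of a nonzero polynomial.

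## 2. Hessian LLE on a Curve

Let $\tau_1<\dots<\tau_N$ be the arc length coordinates of the sample, with no ties among their distances, and let $3\le k\le N-1$. The point $i$ and its $k$ nearest neighbors form a *window* $W_i=[a_i,b_i]$, where $b_i=a_i+k$. The neighborhood used in [3] is $S_i=W_i\setminus\{i\}$. For $1\le a\le N-k-1$,

$$a_i>a\iff 2\tau_i>\tau_a+\tau_{a+k+1}. \tag{1}$$

Thus $a_i$ is nondecreasing, and the numbers $\ell_i=i-a_i$ and $r_i=b_i-i$ satisfy

$$\ell_i+r_i=k,\qquad \ell_1=0,\qquad \ell_N=k,\qquad \ell_{i+1}\le\ell_i+1. \tag{2}$$

We call $i$ *left-empty* if $\ell_i=0$, *right-empty* if $r_i=0$, and *two-sided* otherwise.

Restrict $e$, $\tau$ and $\tau^2=(\tau_j^2)$ to $S_i$, and let $Z_i$ be the component of $\tau^2$ orthogonal to $e$ and $\tau$. The discrete Hessian operator of [2] is $Z_i^\dagger$. With $Z_i$ extended by zero, the Hessian alignment matrix is

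$$\Phi=\sum_{i=1}^N Z_iZ_i^T/\|Z_i\|^2 .$$

Write $\nu=\dim\mathsf{null}(\Phi)$. The collection is full spanning when $\nu=2$, that is, when $\mathsf{null}(\Phi)=\mathsf{span}(e,\tau)$.

For an index set $S$ and arbitrary real positions $x$, define two linear forms in $f$:

$$g_S(x,f)=\sum_{\{\alpha,\beta\}\subset S}(x_\alpha-x_\beta)(f_\alpha-f_\beta),\qquad
h_S(x,f)=\sum_{\{\alpha,\beta,\gamma\}\subset S}V_{\alpha\beta\gamma}U_{\alpha\beta\gamma},$$

where

$$\begin{aligned}V_{\alpha\beta\gamma}&=(x_\beta-x_\alpha)(x_\gamma-x_\alpha)(x_\gamma-x_\beta),\\
U_{\alpha\beta\gamma}&=(x_\beta-x_\alpha)(f_\gamma-f_\alpha)-(x_\gamma-x_\alpha)(f_\beta-f_\alpha).\end{aligned}$$

The product $VU$ is symmetric in its indices. The form $g_S$ annihilates constants, and $h_S$ annihilates affine vectors. Replacing $x$ by $\theta x+\eta e$ multiplies them by $\theta$ and $\theta^4$, respectively.

**Lemma 2.1.** *We have $\Phi f=0$ if and only if $h_{S_i}(\tau,f)=0$ for all $i$. If $x$ is increasing and $|S|\ge3$, the coefficient of $f_{\min S}$ in $h_S(x,f)$ is positive.*

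**Proof:** Restrict all vectors to $S_i$. The Cauchy–Binet formula gives

$$h_{S_i}(\tau,f)=\det\big([e,\tau,\tau^2]^T[e,\tau,f]\big)=\det\big([e,\tau]^T[e,\tau]\big)\,Z_i^Tf ,$$

which proves the first assertion. For $\alpha<\beta<\gamma$, the coefficient of $f_\alpha$ in $VU$ is $V(x_\gamma-x_\beta)>0$. ∎

## 3. Null Space of the Hessian Alignment Matrix

We now separate the index sets from the positions. A *window system* is a family of sets $W_i=[a_i,b_i]\ni i$, indexed by consecutive integers, with $b_i=a_i+k$ and with $a_i\ge1$ nondecreasing. We keep the notation $S_i$ and the term two-sided. The positions $x_j$ need not be ordered or distinct, and they need not generate these windows.

### 3.1. Truncated Equations

Consider a homogeneous linear system in $f$ whose coefficients are polynomials in $x$. Either it has only the zero solution for generic $x$, or it has a nonzero solution for every $x$. In the latter case, along any curve $x(\varepsilon)$ we can choose unit solutions and extract a limit as $\varepsilon\downarrow0$. We call it a *limit solution*. To prove the former alternative, it suffices to find one curve along which a limit solution would have to vanish.

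For $i\le t$, define the equation *truncated at $t$* by

$$(E_i^t)\qquad
\begin{cases}h_{S_i}(x,f)=0,& b_i\le t,\\ g_{S_i\cap[1,t]}(x,f)=0,& b_i>t.\end{cases}$$

The next lemma shows how truncated equations arise.

**Lemma 3.1.** *Let $S$ be the disjoint union of nonempty sets $T$ and $P$. Suppose that $x_j=\varepsilon y_j$ on $T$ and $x_j=1+O(\varepsilon^2)$ on $P$. Then, as linear forms in $f$,*

$$\varepsilon^{-1}h_S(x,f)\to-|P|\,g_T(y,f),\qquad g_S(x,f)\to|T||P|(\bar f_P-\bar f_T). \tag{3}$$

*Consequently, let $i\le u$, let $x_j=\varepsilon y_j$ for $j\le u$, and let $x_j=1+O(\varepsilon^2)$ for $u<j\le b_i$. Then a limit solution of $h_{S_i}=0$ satisfies $E_i^u$ at the positions $y$.*

**Proof:** If $\alpha,\beta\in T$ and $\gamma\in P$, then $V=\varepsilon(y_\beta-y_\alpha)+O(\varepsilon^2)$ and $U=-(f_\beta-f_\alpha)+O(\varepsilon)$. Every other triple has $V=O(\varepsilon^2)$. This gives the first limit. The second follows by setting $\varepsilon=0$. The consequence follows from (3) if $b_i>u$, and from scaling if $b_i\le u$. ∎

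### 3.2. Two-Sided Windows

The following proposition is the core of the argument. Its hypothesis resembles the Schoenberg–Whitney condition for spline interpolation [9], although its conclusion is only generic.

**Proposition 3.1.** *Let $n\ge k+1$, and let $W_2,\dots,W_{n-1}\subset[1,n]$ be a window system with $a_i<i<b_i$ for every $i$. For generic $x\in\mathbb R^n$, every solution of $h_{S_i}(x,f)=0$, $2\le i\le n-1$, is affine. Equivalently, these $n-2$ forms are independent.*

We argue by induction on $n$. The induction step rests on a statement about truncated equations.

**Lemma 3.2.** *Let $t\ge3$, and assume Proposition 3.1 for all $n\le t$. Let $W_2,\dots,W_t$ be a system of two-sided windows with $a_i\le i-2$ for $i\ge3$. Let $1\le s\le t-2$, and suppose that $s=1$ or $b_{s+1}>t$. Then, for generic $x$, the system*

$$f_1=\dots=f_s=0,\qquad E_i^t\quad(s<i\le t)$$

*has only the zero solution in $\mathbb R^t$.*

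**Proof:** We use induction on $t-s$. Let $u$ be the largest index in $(s,t]$ with $b_u\le t$, and let $w$ be the largest with $b_w<t$. Each is set equal to $s$ if there is no such index. Thus $s\le w\le u<t$.

We first record what the induction hypothesis gives.

> (∗) Let $y$ be generic. If $x_j=\varepsilon y_j$ on $[1,u]$ and $x_j=1+O(\varepsilon^2)$ on $(u,t]$, then limit solutions vanish on $[1,u]$. If $x_j=\varepsilon y_j$ on $[1,w]$ and $x_j=1+O(\varepsilon^2)$ on $(w,t-1]$, then they vanish on $[1,w]$.

To see this, let $c$ be $u$ or $w$. There is nothing to prove if $c=s$. Otherwise $b_{s+1}\le t$, so $s=1$. Also $b_c<b_{c+1}$, whereas $b_2=b_3=k+1$, so $c\ge3$. By Lemma 3.1, a limit solution satisfies $E_i^c$ at $y$ for $2\le i\le c$. The induction hypothesis for the pair $(1,c)$ proves (∗).

If $u=t-1$, then $s=1$ and $W_2,\dots,W_{t-1}\subset[1,t]$. By Proposition 3.1, a solution at generic $x$ is $f=\theta x+\eta e$. Equation $E_t^t$ reads $\theta\,g_{[a_t,t-1]}(x,x)=0$. Since $a_t\le t-2$, we obtain $\theta=0$, and then $f=0$.

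We may therefore assume that $I=(u,t]$ has at least two elements. Let $v$ be the largest index in $I$ with $a_v\le u$, and put $J=(u,v]$. This set is nonempty because $a_{u+1}\le u$. Consider the curve

$$x_j=\varepsilon y_j\quad(j\le u),\qquad x_j=1+\varepsilon^2z_j\quad(j\in I). \tag{4}$$

A limit solution vanishes on $[1,u]$ by (∗). For $i\in J$, the second limit in (3) gives $\bar f_{I\setminus\{i\}}=0$. Hence

$$f_i=\Sigma\quad(i\in J),\qquad\text{where }\Sigma=\sum_{j\in I}f_j. \tag{5}$$

**Case 1: $v\ne t-1$.** Take $z\in\mathbb R^t$ generic. Suppose first that $v\le t-2$. The equations $E_i^t$ with $i>v$ involve only indices in $I$ and annihilate constants. So the vector equal to $f-\Sigma e$ on $I$ and to zero elsewhere satisfies them at the positions $z$. It vanishes on $[1,v]$, and hence everywhere by the induction hypothesis for $(v,t)$. Thus $f_i=\Sigma$ on all of $I$. If $v=t$, this is already (5). Summing gives $\Sigma=|I|\Sigma$, so $f=0$.

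In the remaining cases $v=t-1$, so $u<a_t\le t-2$. Both $t-2$ and $t-1$ then belong to $J\cap S_t$. Choose $z_{t-2}=1$, $z_{t-1}=-1$, and $z_j=0$ otherwise. For every $\varepsilon>0$, equation $E_t^t$ becomes

$$f_{t-2}=f_{t-1}. \tag{6}$$

**Case 2: $v=t-1$ and $a_{t-2}=a_{t-1}$.** Put $Q=[a_{t-1},t]\setminus\{t-2,t-1\}$. By (6), the difference of $E_{t-2}^t$ and $E_{t-1}^t$ is

$$2\varepsilon^2\sum_{j\in Q}(f_{t-1}-f_j)=0 .$$

So a limit solution satisfies $f_{t-1}=\bar f_Q$. By (5), this says that $\Sigma=-\Sigma/|Q|$. Therefore $\Sigma=0$, and $f$ vanishes on $J$. Finally $f_t=\Sigma-\sum_{j\in J}f_j=0$.

**Case 3: $v=t-1$ and $a_{t-2}<a_{t-1}$.** Here we use a different curve. Put $G=(w,u]$, $K=G\cup J=(w,t-1]$ and $m=|K|-1\ge1$. With the same $z$ and a small fixed $\xi\in(0,1/2)$, take

$$x_j=\varepsilon y_j\quad(j\le w),\qquad x_j=1+\varepsilon^2z_j\quad(j\in K),\qquad x_t=\xi .$$

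A limit solution still satisfies (6), and it vanishes on $[1,w]$ by (∗). Write $\Sigma'=\sum_{j\in K}f_j$.

If $G$ is nonempty, all its indices have the window $[t-k,t]$. This window contains $w$, since $w+1$ is two-sided. At $\varepsilon=0$ its points occupy the three positions $0,1,\xi$, and $h_{S_i}=0$ reduces to

$$\xi(\Sigma'-f_i)=mf_t\qquad(i\in G). \tag{7}$$

In particular $f$ has a constant value $\phi$ on $G$. Set $\phi=0$ if $G$ is empty.

For $i\in J$, let $p_i=|W_i\cap[1,w]|$, $c_i=|G\setminus W_i|$ and $q_i=m-c_i$. At $\varepsilon=0$, the set $S_i\cap[1,t]$ has $p_i$ points at $0$, $q_i$ points at $1$, and one point at $\xi$. The sum of $f$ over the points at $1$ is $F_i=\Sigma'-f_i-c_i\phi$. Thus $E_i^t$ reads

$$p_iF_i+p_i\xi f_t+(1-\xi)(F_i-q_if_t)=0,$$

or equivalently

$$f_i=\Sigma'-c_i\phi-\kappa_if_t,\qquad \kappa_i=\frac{q_i-\xi(p_i+q_i)}{p_i+1-\xi}\qquad(i\in J). \tag{8}$$

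Combining (6) and (8),

$$(c_{t-1}-c_{t-2})\phi=(\kappa_{t-2}-\kappa_{t-1})f_t. \tag{9}$$

Suppose that $c_{t-1}=0$. Then all $c_i$ vanish, and $p_{t-2}>p_{t-1}$. Since $\kappa_i\to m/(p_i+1)$ as $\xi\to0$, we have $\kappa_{t-2}\ne\kappa_{t-1}$ for small $\xi$. So (9) gives $f_t=0$. Now (7) and (8) give $f_i=\Sigma'$ on $K$, whence $f=0$.

Suppose that $c_{t-1}>0$. Then $G$ is nonempty and $c_{t-1}>c_{t-2}$. The $\kappa_i$ are bounded uniformly in $\xi$, so (9) gives $|\phi|\le C_1|f_t|$. Summing (8) over $J$ yields

$$(|J|-1)\Sigma'=\Big(\sum_{i\in J}c_i-|G|\Big)\phi+\Big(\sum_{i\in J}\kappa_i\Big)f_t .$$

As $|J|\ge2$, we get $|\Sigma'|\le C_2|f_t|$. The constants $C_1,C_2$ depend only on the windows. By (7), $m|f_t|\le\xi(C_1+C_2)|f_t|$. For small $\xi$ this forces $f_t=0$. Then $\phi=\Sigma'=0$, and $f=0$ by (8). ∎

**Proof of Proposition 3.1:** Assume the proposition for all smaller $n$. Let $t$ be the smallest index in $[2,n-2]$ with $a_{t+1}=t$, or let $t=n-1$ if there is none. For generic $x$, every solution is affine on $[t,n]$. This is trivial if $t=n-1$, and otherwise it follows by applying the induction hypothesis to $W_{t+1},\dots,W_{n-1}\subset[t,n]$.

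If $t=2$, subtract an affine vector so that $f$ vanishes on $[2,n]$. The coefficient of $f_1$ in $h_{S_2}$ is a nonzero polynomial by Lemma 2.1, so $f_1=0$.

If $t\ge3$, subtract an affine vector so that

$$f_1=0,\qquad f_t=f_{t+1}=\dots=f_n. \tag{10}$$

Consider the system consisting of (10) and $h_{S_i}=0$ for $2\le i\le t$. Take $x_j=\varepsilon y_j$ for $j\le t$, with $y$ generic, and $x_j=1$ for $j>t$. By Lemma 3.1, a limit solution satisfies $E_i^t$ at $y$ for $2\le i\le t$. The choice of $t$ gives $a_i\le i-2$ for $3\le i\le t$. By Lemma 3.2 with $s=1$, the limit solution vanishes on $[1,t]$, and by (10) it vanishes everywhere. So this system has only the zero solution for generic $x$. ∎

### 3.3. Full Spanning Collections

A left-empty index does not always cause failure, because the equation of an earlier left-empty index can take its place. The next lemma makes this precise.

**Lemma 3.3.** *Let $t\ge3$, and let $W_1,\dots,W_{t-1}\subset[1,n]$ be a window system with $a_i<i$ for $i\ge2$ and $b_i\ge i+2$ for all $i$. For generic $x$, a vector that is affine on $[t,n]$ and satisfies $h_{S_i}=0$ for $1\le i<t$ is affine on $[1,n]$.*

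**Proof:** Normalize as in (10) and use the same curve. It then suffices to show that, for generic $x$, the equations $f_1=0$ and $E_i^t$, $1\le i<t$, force $f=0$ on $[1,t]$. We prove this by induction on $t$, using a curve

$$x_j=\varepsilon y_j\quad(j\le v),\qquad x_j=1+\varepsilon^{\,j}\quad(v<j\le t).$$

Note that $a_1=a_2=1$, so $b_1=b_2$.

If $b_1>t$, take $v=2$. By (3), the equations $E_1^t$ and $E_2^t$ give $f_2=\bar f_{(2,t]}=f_1=0$ in the limit. If $b_1\le t$, let $v-1$ be the largest index with $b_{v-1}\le t$. Then $3\le v<t$, and Lemma 3.1 and the induction hypothesis apply for generic $y$. In both cases a limit solution vanishes on $[1,v]$.

Now let $v\le i<t$, so that $b_i>t$. If $a_i\le v$, apply the second limit in (3) to $E_i^t$. If $a_i>v$, divide $E_i^t$ by $\varepsilon^{a_i}$; its limit is $\sum_{j\in S_i\cap[1,t]}(f_{a_i}-f_j)=0$. Either way,

$$f=0\text{ on }[1,i-1]\quad\Longrightarrow\quad\sum_{i<j\le t}f_j=0 .$$

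Taking $i=v,v+1,\dots,t-1$ in turn and subtracting consecutive sums, we find that $f$ vanishes on $[1,i]$ and has sum zero on $(i,t]$. At $i=t-1$ this gives $f=0$. ∎

We return to the windows generated by $\tau$.

**Definition 3.1.** A left-empty index $i$ is *closed* if the sequence $\ell_{i+1},\ell_{i+2},\dots$ reaches $k-1$ without first taking the value $0$. A right-empty index $i$ is *closed* if $r_{i-1},r_{i-2},\dots$ does so. Let $\omega$ be the number of indices that are left-empty or right-empty, including $1$ and $N$. Let $\omega_c$ be the number of closed ones.

**Theorem 3.1.** *For generic $\tau_1<\dots<\tau_N$ and $3\le k\le N-1$, we have*

$$\omega_c\le\nu\le\omega. \tag{11}$$

*Moreover, $\{S_1,\dots,S_N\}$ is full spanning if and only if both of the following hold:*

*(a) $r_i+\ell_j\ge2$ for all $i<j$;*

*(b) $\ell_i+\ell_{i+1}\ge1$ and $r_i+r_{i+1}\ge1$ for all $i<N$.*

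**Proof:** There are finitely many window systems on subintervals of $[1,N]$, read in either direction. So we may assume that Proposition 3.1 and Lemma 3.3 apply to all of them at $\tau$. Write $h_i=h_{S_i}(\tau,\cdot)$.

For $2\le i\le N-1$, put $\tilde\ell_i=\min(\max(\ell_i,1),k-1)$ and $\tilde W_i=[i-\tilde\ell_i,\,i-\tilde\ell_i+k]$. By (2), $\tilde\ell_{i+1}\le\tilde\ell_i+1$. Hence these sets form a system of two-sided windows in $[1,N]$, and their forms are independent by Proposition 3.1. They include $h_i$ for each of the $N-\omega$ two-sided indices. Thus $\nu\le\omega$.

Let $i$ be closed and left-empty, and let $j>i$ be the first index with $\ell_j=k-1$. By (2), the windows $W_{i+1},\dots,W_j$ are two-sided and lie in $[i,j+1]$. Proposition 3.1 gives

$$h_{i+1}(f)=\dots=h_j(f)=0\quad\Longrightarrow\quad f\text{ is affine on }[i,j+1]. \tag{12}$$

Since $W_i\subset[i,j+1]$, the form $h_i$ lies in the span of the forms of two-sided indices. The same holds for closed right-empty indices by symmetry. Thus $\nu\ge\omega_c$.

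Suppose that (a) fails. By symmetry, assume that $r_i\le1$ and $\ell_j=0$ for some $i<j$. By (2), the last left-empty index before $i$, the last left-empty index overall, and the first right-empty index are all closed. They are distinct, so $\nu\ge3$.

Suppose that (b) fails, say $\ell_i=\ell_{i+1}=0$. Then $h_i,\dots,h_N$ involve only the $N-i$ points of $(i,N]$ and annihilate affine vectors. The rank of all the forms is at most $(i-1)+(N-i-2)$. Again $\nu\ge3$.

Finally, assume (a) and (b), and let $\Phi f=0$. Let $j$ be the first index with $\ell_j=k-1$. By (a), all the left-empty indices $1=i_1<\dots<i_m$ precede $j$. By (b), consecutive ones differ by at least two. By (12), $f$ is affine on $[i_m,j+1]$.

Every $i<j$ has $r_i\ge2$. So Lemma 3.3 extends this conclusion successively to $[i_{m-1},j+1],\dots,[1,j+1]$. In particular, $f$ is affine on $\tilde W_i$ for every interior left-empty $i$. The symmetric argument covers the right-empty indices. Therefore $f$ satisfies the equations of all the windows $\tilde W_i$, and it is affine by Proposition 3.1. ∎

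## 4. Neighborhoods of Random Samples

Let $\tau_1<\dots<\tau_N$ be the order statistics of $N$ independent uniform points in an interval. Theorem 3.1 applies with probability one. Up to a common scale factor, which does not affect the windows, the gaps $\Delta_j=\tau_{j+1}-\tau_j$ are independent standard exponential variables. We work with this normalization, so that $\mathbb E\exp(-c\Delta_j)=1/(1+c)$. In this section $C$ and all implied constants are absolute.

By (1), an index $i\in[2,N-k]$ is left-empty exactly on the event

$$A_i=\{\Delta_{i-1}>\Delta_i+\dots+\Delta_{i+k-1}\},$$

which has probability $2^{-k}$. No other interior index can be left-empty. Let $B_i$ be the mirror event that $i$ is right-empty. Then $\omega-2$ counts these events, and its mean is

$$\mu=(N-k-1)\,2^{1-k}.$$

**Lemma 4.1.** *For $i\ne j$, both $\mathbb P(A_i\cap A_j)$ and $\mathbb P(B_i\cap B_j)$ are at most $4^{-k}$. For all $i,j$, we have $\mathbb P(A_i\cap B_j)\le(4/9)^k$.*

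**Proof:** Let $j=i+h$. If $h>k$, then $A_i$ and $A_j$ are independent. If $1\le h\le k$, integrate first over $\Delta_{i-1}$, then over $\Delta_{j-1}$, and then over the remaining gaps. This gives

$$\mathbb P(A_i\cap A_j)=2^{-h}\,4^{-(k-h)}\,3^{-h}\le4^{-k}.$$

Each of $A_i$ and $B_j$ says that a distinguished gap exceeds a sum of $k$ others. Call the sums $\Gamma$ and $\Gamma'$. If the distinguished gaps coincide, the sums have no common term, and the probability is at most $\mathbb E\exp(-(\Gamma+\Gamma')/2)=(4/9)^k$. If one distinguished gap occurs in the other sum, the reverse is also true, and the events are incompatible. Otherwise the probability is $\mathbb E\exp(-\Gamma-\Gamma')\le3^{-k}$. ∎

Next we show that the two bounds in (11) are close.

**Lemma 4.2.** $\mathbb E(\omega-\omega_c)\le C(2+\mu)k^{-1/2}$.

**Proof:** For $k\le j\le N-2$, let $\Gamma_j=\Delta_{j-k+1}+\dots+\Delta_{j-1}$. By (1),

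$$D_j:=\{r_j\le1\}=\{\Delta_j+\Delta_{j+1}>\Gamma_j\},\qquad \mathbb P(D_j)=\mathbb E\big[(1+\Gamma_j)\exp(-\Gamma_j)\big]=(k+1)2^{-k}.$$

For $2\le h\le k-1$, the sum $\Gamma_{j+h}$ contains $\Delta_j+\Delta_{j+1}$. So on $D_j\cap D_{j+h}$, both $\Delta_j+\Delta_{j+1}$ and $\Delta_{j+h}+\Delta_{j+h+1}$ exceed $\Gamma_j$. Hence

$$\mathbb P(D_j\cap D_{j+h})\le\mathbb E\big[(1+\Gamma_j)^2\exp(-2\Gamma_j)\big]=O(k^23^{-k}).$$

For $h=1$ and $h=k$, use the bound $\mathbb P(D_j)$. For $h>k$ the events are independent. It follows that the number of events $D_j$ occurring among $M$ consecutive indices has variance at most $C$ times its mean. By Chebyshev's inequality, the probability that none occurs is at most $C2^k/(kM)$.

Take $M=\lceil2^kk^{-1/2}\rceil$, and condition on an index $i$ being left-empty. If $i$ is not closed, there is a next left-empty index $i'$, and $r_j\ge2$ for $i<j<i'$. By Lemma 4.1, the conditional probability that $i'\le i+2k+M$ is at most $(2k+M)2^{-k}$. If $i'$ is larger, then no $D_j$ with $i+2k<j\le i+2k+M$ occurs, and these events are independent of the conditioning.

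The conditional probability that $i$ is not closed is therefore $O(k^{-1/2})$. This also holds for $i=1$. Sum over $i$, and treat the right-empty indices symmetrically. ∎

**Theorem 4.1.** *For a uniform random sample and $3\le k\le N-1$, the following hold.*

1. *$\mathbb P(\nu>2)\le\mu$, and $(1-Ck^{-1/2})(2+\mu)\le\mathbb E\nu\le2+\mu$.*
2. *The total variation distance between the law of $\nu-2$ and the Poisson law with mean $\mu$ is at most $C(1+\mu)k^{-1/2}$.*
3. *Along any sequence with $N\to\infty$ and $k-\log_2N\to c\in[-\infty,\infty]$, the probability that the collection is full spanning tends to $\exp(-2^{1-c})$.*

**Proof:** Part 1 follows from (11) and Lemma 4.2.

For part 2 we use the Chen–Stein bound [10, Theorem 1.A]. Suppose that events have probabilities $p_\alpha$ with sum $\mu$, and that event $\alpha$ is independent of the family of all events outside a set $\mathcal N_\alpha\ni\alpha$. Let $p_{\alpha\beta}$ denote the joint probabilities. Then the number of events that occur is within total variation distance

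$$\min(1,\mu^{-1})\sum_\alpha\Big(\sum_{\beta\in\mathcal N_\alpha}p_\alpha p_\beta+\sum_{\beta\in\mathcal N_\alpha\setminus\{\alpha\}}p_{\alpha\beta}\Big)$$

of the Poisson law with mean $\mu$.

Each $A_i$ or $B_i$ shares a gap with at most $4k+2$ of these events. By Lemma 4.1, the distance for $\omega-2$ is $O(k(8/9)^k)$. By (11) and Lemma 4.2, $\mathbb P(\nu\ne\omega)\le C(2+\mu)k^{-1/2}$. This proves part 2.

Parts 1 and 2 give part 3 when $c>-\infty$, because $\mu\to2^{1-c}$. If $c=-\infty$, count the events $B_i$ with $i\le N/2$ and the events $A_j$ with $j>N/2$. Both counts have means tending to infinity. By Lemma 4.1, each has variance at most $C$ times its mean. So both are positive with probability tending to one, and then condition (a) of Theorem 3.1 fails. ∎

**Remark 4.1.** This threshold lies strictly above the one for connectivity. By Lemma 4.1, the undirected nearest neighbor graph joins every pair of consecutive points except with probability at most $N(4/9)^k$. Thus at $k=\lfloor0.9\log_2N\rfloor$, with probability tending to one, the graph is connected and the collection is not full spanning.

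For comparison, we compute what happens when the centers are kept. The defect then comes from repeated neighborhoods. Their effect on the spectra of fixed-radius geometric graphs is studied in [11].

**Proposition 4.1.** *Let $\nu'$ be the nullity of the Hessian alignment matrix of $\{W_1,\dots,W_N\}$. For a uniform random sample,*

$$\mathbb E\nu'=\tfrac49(1-4^{-k})N+O(k).$$

**Proof:** Distinct windows have distinct left ends, so their forms are independent by Lemma 2.1. Hence $\nu'=1+\#\{i:W_i=W_{i+1}\}$.

Fix $k<i<N-k$. Regard $L_u=\tau_i-\tau_{i-u}$ and $R_v=\tau_{i+1+v}-\tau_{i+1}$ as the arrival times of two independent Poisson processes of rate one. By (1), $W_i=W_{i+1}$ exactly when, for some $u+v=k-1$,

$$L_{u+1}>R_v+\Delta_i,\qquad R_{v+1}>L_u+\Delta_i .$$

Here $u$ and $v$ must count the two types among the first $k-1$ merged arrivals. Condition on those arrivals, and put $\delta=|L_u-R_v|$. By the lack of memory, the conditional probability is

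$$\int_0^\infty\exp\big(-2s-\max(s-\delta,0)\big)\,ds=\tfrac12-\tfrac16\exp(-2\delta).$$

Let $Y$ be the length of the final run of arrivals of one type. Then $\delta$ is a sum of $Y$ exponential variables of rate two, independent of each other and of $Y$. We have $\mathbb P(Y=j)=2^{-j}$ for $1\le j\le k-2$, and $\mathbb P(Y=k-1)=2^{2-k}$. Thus

$$\mathbb E\exp(-2\delta)=\mathbb E\,2^{-Y}=\tfrac13+\tfrac83\,4^{-k},$$

and $\mathbb P(W_i=W_{i+1})=\frac49(1-4^{-k})$. ∎

## 5. Examples

**Example 5.1.** Example 4.3 of [2] takes $k=4$ and $\tau=(0,1,10,15,16,17,18,19)$. Here $\ell=(0,1,0,0,1,2,3,4)$. Condition (b) fails at $i=3$, which accounts for the extra null vector found there.

Removing the point $10$ gives $\ell=(0,1,0,1,2,3,4)$, and both conditions now hold. Almost every small perturbation of this seven-point sample is therefore full spanning, although it still has an interior left-empty point.

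**Example 5.2.** The experiment in [2, Section 5] uses $N=4000$ uniform points. For its three values of $k$, Theorem 4.1 gives the following bounds for the center-deleted neighborhoods.

| | $k=12$ | $k=16$ | $k=20$ |
|---|---|---|---|
| $\mathbb E\nu$ is at most | 3.947 | 2.122 | 2.008 |
| $\mathbb P(\text{full spanning})$ is at least | – | 0.878 | 0.992 |

The third eigenvalues reported there are below $10^{-16}$ in all three cases. At $k=20$, however, the exact matrix has the correct rank for more than 99% of samples. That experiment used projected local coordinates and floating point arithmetic. The comparison suggests that its failure was one of conditioning rather than rank.

## 6. Conclusion

We have characterized the generic samples on a curve for which center-deleted nearest neighborhoods are full spanning. For uniform samples, deleting the centers lowers the expected nullity from about $4N/9$ to at most $2+N2^{1-k}$. Exact recovery sets in at $k=\log_2N+O(1)$, and no neighborhoods need to be added.

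These results concern the null space with exact local coordinates in dimension one. They give no quantitative lower bound on the smallest positive eigenvalue. In view of Example 5.2, finding its size is the natural next problem, since it would show when the added neighborhoods of [2] are needed for numerical stability.

## References

[1] D. L. Donoho, C. Grimes, Hessian eigenmaps: Locally linear embedding techniques for high-dimensional data, Proc. Natl. Acad. Sci. USA 100 (2003) 5591–5596.

[2] Q. Ye, W. Zhi, Discrete Hessian Eigenmaps method for dimensionality reduction, J. Comput. Appl. Math. 278 (2015) 197–212.

[3] D. L. Donoho, C. Grimes, MATLAB program for HLLE, as described in [2, Section 4].

[4] L. Lin, C.-W. Chen, A new locally linear embedding scheme in light of Hessian eigenmap, arXiv:2112.09086 (2021).

[5] Q. Ye, H. Zha, R.-C. Li, Analysis of an alignment algorithm for nonlinear dimensionality reduction, BIT Numer. Math. 47 (2007) 873–885.

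[6] H. Zha, Z. Zhang, Spectral properties of the alignment matrices in manifold learning, SIAM Rev. 51 (2009) 545–566.

[7] S. J. Gortler, C. Gotsman, L. Liu, D. P. Thurston, On affine rigidity, arXiv:1011.5553 (2010).

[8] W. Whiteley, A matroid on hypergraphs, with applications in scene analysis and geometry, Discrete Comput. Geom. 4 (1989) 75–95.

[9] I. J. Schoenberg, A. Whitney, On Pólya frequency functions III, Trans. Amer. Math. Soc. 74 (1953) 246–259.

[10] A. D. Barbour, L. Holst, S. Janson, Poisson Approximation, Oxford University Press, 1992.

[11] C. P. Dettmann, G. Knight, Symmetric motifs in random geometric graphs, arXiv:1704.00640 (2017).
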